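\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newenvironment{proofof}[1]{\par\medskip\noindent\textit{Proof of #1.}\ }{\hfill$\square$\par\medskip}

\begin{document}
\title{Utility of spectral anonymization beyond normality, distinct eigenvalues and fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Utility of spectral anonymization beyond normality}
\institute{}
\maketitle

\begin{abstract}
Spectral anonymization (SA) masks a data set by applying independent random permutations, sign changes or rotations to its principal component scores. Perkonoja and Virta proved that these three variants give the same normal limit for the sample covariance matrix, with 50\% efficiency for the cross-terms. Their theorem requires normal data, distinct eigenvalues and a fixed dimension. We derive the limit for every distribution with finite fourth moments, with arbitrary eigenvalue multiplicities, and show that the moment condition is necessary. Without normality the variants need not be equally efficient, and for continuous data the limit is normal exactly when the eigenvalues are distinct. We then give finite-sample results that hold in every dimension. For normal data, the largest factor by which the permutation variant can inflate the variance of a linear functional of the sample covariance matrix lies within $1/(n-1)$ of two. We also prove dimension-free Berry--Esseen bounds for the anonymization noise. As an application, we find a phase transition in the efficiency of SA under a high-dimensional spiked model.

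\keywords{Anonymization \and Berry--Esseen bound \and High dimension \and Limiting distribution \and Repeated eigenvalues}
\end{abstract}

\section{Introduction}\label{sec:intro}

An analyst who receives anonymized data can report valid standard errors only if the effect of the anonymization on the estimators is known. Some masking methods, such as that of \cite{ting}, reproduce the sample mean and covariance matrix by construction. For methods that preserve these moments only approximately, the loss is often assessed by simulation, see, e.g., \cite{calvino}. Theoretical guarantees are most useful when they ask little of the confidential data, which the analyst cannot inspect.

This paper concerns the spectral anonymization (SA) of Lasko and Vinterbo \cite{lasko}. Let $X_n \in \mathbb{R}^{n \times p}$, $n \geq 4$, have rows $x_1, \ldots, x_n$ with mean $\bar{x}_n$. Put $\nu := n - 1$, $H_n := I_n - 1_n 1_n'/n$ and $S_n := X_n' H_n X_n/\nu$. Take a singular value decomposition $H_n X_n = U D V'$, chosen by any measurable rule, keeping only the $r \leq \min(p, \nu)$ positive singular values. We write $u_k$, $v_k$ for the columns of $U$, $V$, and $\hat\Lambda := D^2/\nu$ holds the positive eigenvalues $\hat\lambda_1 \geq \cdots \geq \hat\lambda_r$ of $S_n$. Independently of the data, draw i.i.d. matrices $T_1, \ldots, T_r$ uniformly from the $n \times n$ permutation matrices ($\cA = \cP$), diagonal sign matrices ($\cA = \cJ$) or orthogonal matrices ($\cA = \cO$). The output of $\cA$-SA is
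\begin{align*}
    X_{n, \cA} := Y D V' + 1_n \bar{x}_n', \qquad Y := (y_1 \mid \cdots \mid y_r), \qquad y_k := T_k u_k.
\end{align*}
Its sample mean and covariance matrix (again with divisor $\nu$) are denoted by $\bar{x}_{n, \cA}$ and $S_{n, \cA}$.

The method of \cite{lasko} is $\cP$-SA. The other two variants are due to Perkonoja and Virta \cite{pv}, whose paper contains, to our knowledge, the only limit theory for SA. Their main result \cite[Theorem 2]{pv} assumes that $p$ is fixed, that the rows are i.i.d. $\mathcal{N}_p(\mu, \Sigma)$ and that the eigenvalues $\lambda_k$ of $\Sigma$ are distinct. It states that $\sqrt{n}(S_{n, \cA} - \Sigma)$ has the same centered normal limit for all three variants. In the eigenbasis of $\Sigma$, the limit has independent entries up to symmetry, with variances $2 \lambda_k^2$ on the diagonal and $2 \lambda_k \lambda_\ell$ off it. The latter is twice the value for $S_n$. Their simulations indicate that the formula fails for tied eigenvalues and for Poisson data, and the correct limits were left open. We strengthen this theorem in three ways.

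First, we remove both normality and the eigenvalue condition. Theorem~\ref{theo:limit} gives the joint limit of the mean and the covariance matrix under finite fourth moments, without which no limit exists at this rate. Theorem~\ref{theo:ties} determines when the limit is normal and identifies the covariance matrix behind the tied-eigenvalue simulations of \cite{pv}. Our treatment of sample eigenvectors follows the classical theory of principal components \cite{anderson,davis}. We also need a limiting Gaussian matrix to have a simple spectrum. For this we use a discriminant argument, as do Dinh, Le and Ho \cite[Lemma 3.3]{dinh} under a variance condition. In our setting no such condition has to be assumed.

Second, we remove the restriction to fixed $p$. Theorem~\ref{theo:mse} bounds the mean squared error of each linear functional of $S_{n, \cA}$ for all $n$, $p$ and $\Sigma$. For normal data it shows that 50\% is, up to $O(1/n)$, the exact worst-case efficiency of $\cP$-SA, even when $p$ is much larger than $n$ and the sample eigenvectors are inconsistent.

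Third, we supply rates. Theorem~\ref{theo:be} gives Berry--Esseen bounds for the anonymization noise with constants free of $p$ and $\Sigma$. For $\cP$-SA with two components, the noise is a statistic of the kind studied by Hoeffding \cite{hoeffding} and Bolthausen \cite{bolthausen}. In general it is a quadratic form in arbitrarily many independently permuted vectors. We handle it with an inequality of Shao and Zhang \cite{shao} and a random transposition in a random column, a coupling used for Friedman's statistic in \cite{gaunt}.

Section~\ref{sec:asymp} treats fixed dimension and Section~\ref{sec:finite} arbitrary dimension. Section~\ref{sec:conclusion} discusses the consequences and the remaining questions. All proofs are in Appendix~\ref{sec:proofs}.

\section{Asymptotic utility}\label{sec:asymp}

In this section $p$ is fixed and $n \to \infty$. Throughout, $\| \cdot \|$ is the Euclidean or Frobenius norm, $M$ is a non-random symmetric $p \times p$ matrix, and normal distributions may be singular.

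\begin{assumption}\label{assu:moments}
    The rows of $X_n$ are i.i.d. copies of a vector $x$ with mean $\mu$, positive definite covariance matrix $\Sigma$ and $\E \|x\|^4 < \infty$.
\end{assumption}

A singular $\Sigma$ is covered by working in its range, which contains both the original and the anonymized rows after $\mu$ is subtracted. Put $z := x - \mu$. For the original data, the central limit theorem gives
\begin{align}\label{eq:baseline}
    (g_n, G_n) := \sqrt{n} (\bar{x}_n - \mu, S_n - \Sigma) \rightsquigarrow (g, G),
\end{align}
where $(g, G)$ is centered normal with the same covariances as $(z, zz')$.

Let $\lambda_1 \geq \cdots \geq \lambda_p$ be the eigenvalues of $\Sigma$ and $\tau_1 > \tau_2 > \cdots$ their distinct values. Denote the eigenspace of $\tau_j$ by $E_j$, its dimension by $p_j$ and the orthogonal projection onto it by $\Pi_j$. The restriction $G_{(j)}$ of $\Pi_j G \Pi_j$ to $E_j$ almost surely has distinct eigenvalues (Lemma~\ref{lem:simple}). List its unit eigenvectors by decreasing eigenvalue, for $j = 1, 2, \ldots$ in turn. This gives a random orthogonal matrix $W = (w_1 \mid \cdots \mid w_p)$ with $\Sigma w_k = \lambda_k w_k$. The signs of its columns will not matter. Finally, for an orthogonal matrix $O = (o_1 \mid \cdots \mid o_p)$, define
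\begin{align*}
    \omega_{k\ell}(O) := \begin{cases} \lambda_k \lambda_\ell & \text{if } \cA \in \{\cP, \cO\}, \\ \E \{ (o_k' z)^2 (o_\ell' z)^2 \} & \text{if } \cA = \cJ. \end{cases}
\end{align*}

\begin{theorem}\label{theo:limit}
    Let $\cA \in \{\cP, \cJ, \cO\}$, and put $c_{\cP} := 0$, $c_{\cJ} := c_{\cO} := 1$. Under Assumption~\ref{assu:moments},
    \begin{gather*}
        \sqrt{n} (\bar{x}_{n, \cA} - \mu, S_{n, \cA} - \Sigma) \rightsquigarrow (g + c_{\cA} g^*, L_{\cA}), \\
        L_{\cA} := G + \sum_{k < \ell} \omega_{k\ell}(W)^{1/2} \, \xi_{k\ell} \, (w_k w_\ell' + w_\ell w_k'),
    \end{gather*}
    where $g^* \sim \mathcal{N}_p(0, \Sigma)$, the variables $\xi_{k\ell} \sim \mathcal{N}(0, 1)$ and the pair $(g, G)$ are mutually independent. Conversely, if $x$ has finite second moments but $\E\|x\|^4 = \infty$, then $\sqrt{n}(S_{n, \cA} - \Sigma)$ is not tight.
\end{theorem}

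The limits $\mathcal{N}_p(0, \Sigma)$ and $\mathcal{N}_p(0, 2\Sigma)$ found for the means in \cite[Theorem 1]{pv} therefore need neither normality nor distinct eigenvalues. The covariance matrix is sensitive to both.

Suppose first that the eigenvalues are distinct, and choose coordinates in which $\Sigma = \mathrm{diag}(\lambda_1, \ldots, \lambda_p)$. Then $W = I_p$ and $L_{\cA}$ is normal. With $\psi_{k\ell} := \E(z_k^2 z_\ell^2)$, the limiting variance of the entry $(k, \ell)$, $k \neq \ell$, is
\begin{align*}
    \psi_{k\ell} \ \text{ for } S_n, \qquad \psi_{k\ell} + \lambda_k \lambda_\ell \ \text{ for } S_{n, \cP} \text{ and } S_{n, \cO}, \qquad 2 \psi_{k\ell} \ \text{ for } S_{n, \cJ}.
\end{align*}
For normal data $\psi_{k\ell} = \lambda_k \lambda_\ell$, and we recover \cite[Theorem 2]{pv}. In general, only $\cJ$-SA keeps the 50\% efficiency (provided $\psi_{k\ell} > 0$). The other two have efficiency $3/4$ for the multivariate $t$-distribution with five degrees of freedom, and $1/3$ for a linear image of the uniform distribution on a circle.

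When eigenvalues are tied, the basis $W$ in which the noise is added depends on the sampling error $G$. The next result describes the effect.

\begin{theorem}\label{theo:ties}
    Let Assumption~\ref{assu:moments} hold.
    \begin{itemize}
        \item[(a)] For $\cA \in \{\cP, \cO\}$, the matrix $L_{\cA}$ is normally distributed if and only if each $\Pi_j z$ is concentrated on a union of $p_j$ mutually orthogonal lines through the origin.
        \item[(b)] If $x$ has a Lebesgue density, then, for each of the three variants, $L_{\cA}$ is normally distributed if and only if the eigenvalues of $\Sigma$ are distinct.
        \item[(c)] Let $x$ be elliptical, with $\E (a'z)^4 = 3 \eta (a' \Sigma a)^2$ for all $a \in \mathbb{R}^p$. Put $\eta_{\cP} := \eta_{\cO} := 1$, $\eta_{\cJ} := \eta$, $a_1 := \tr(M \Sigma)$ and $a_2 := \tr\{(M \Sigma)^2\}$. Then
        \begin{align*}
            \Var\{ \tr(M L_{\cA}) \} &= 2 \eta a_2 + (\eta - 1) a_1^2 \\
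            &\quad + 2 \eta_{\cA} \Big[ a_2 - \sum_j \tau_j^2 \, \frac{2 \tr\{(M \Pi_j)^2\} + \{\tr(M \Pi_j)\}^2}{p_j + 2} \Big].
        \end{align*}
    \end{itemize}
\end{theorem}

For the model $\mathcal{N}_p(\mu, I_p)$ simulated in \cite[Figure 3]{pv}, part (c) gives the variance $4 - 6/(p + 2)$ for a diagonal entry and $2 - 2/(p + 2)$ for an off-diagonal entry. The formula for distinct eigenvalues would give $2$ for both. Ties thus move part of the loss from the covariances to the variances. By part (b), correcting the covariance matrix in that formula is not enough, because the limit is not normal.

\section{Finite-sample utility}\label{sec:finite}

We now let $n \geq 4$ and $p$ be arbitrary and study the estimation of $\tr(M\Sigma)$, $M \neq 0$. This covers single entries of $\Sigma$, variances of linear combinations and the total variance. With $m := Y' 1_n/\sqrt{n}$ we have $Y' H_n Y = Y'Y - mm'$, and therefore
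\begin{align}\label{eq:decomp}
\begin{gathered}
    S_{n, \cA} = S_n + N_n - R_n, \\
    N_n := V \hat\Lambda^{1/2} (Y'Y - I_r) \hat\Lambda^{1/2} V', \qquad R_n := V \hat\Lambda^{1/2} m m' \hat\Lambda^{1/2} V'.
\end{gathered}
\end{align}
We call $N_n$ the anonymization noise. The term $R_n$ comes from the shift of the sample mean and vanishes for $\cP$-SA.

\subsection{Efficiency in arbitrary dimension}

Let $a_1$ and $a_2$ be as in Theorem~\ref{theo:ties}, and define
\begin{align*}
    \sigma_n^2 := \Var\{\tr(M S_n)\}, \qquad \mathrm{MSE}_{\cA} := \E [ \tr\{M (S_{n, \cA} - \Sigma)\} ]^2, \qquad r_M := a_1^2/a_2.
\end{align*}
The Cauchy--Schwarz inequality gives $r_M \leq \mathrm{rank}(M)$.

\begin{theorem}\label{theo:mse}
    Let Assumption~\ref{assu:moments} hold, with any $n \geq 4$ and any $p$.
    \begin{itemize}
        \item[(a)] With $K := \sigma_n^2 + (2/\nu)(1 - 1/\nu)(a_2 + \sigma_n^2)$, we have
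        \begin{align*}
            \mathrm{MSE}_{\cP} \leq K, \qquad \mathrm{MSE}_{\cO}^{1/2} \leq K^{1/2} + \frac{(2 a_1^2 + 2 a_2 + 3 \sigma_n^2)^{1/2}}{n}.
        \end{align*}
        \item[(b)] For normal data,
        \begin{align*}
            2 - \frac{1}{\nu} \leq \sup_{p, \Sigma, M} \frac{\mathrm{MSE}_{\cP}}{\sigma_n^2} \leq 2 + \frac{1}{\nu}.
        \end{align*}
        If $\Sigma = I_p$ and $\tr(M) = 0$, the ratio equals $1 + (1 - 1/\nu) p/(p + 2)$.
        \item[(c)] For normal data and $\cA \in \{\cJ, \cO\}$,
        \begin{align*}
            \frac{\nu \, r_M}{2 n^2} \leq \frac{\mathrm{MSE}_{\cA}}{\sigma_n^2} \leq \bigg( \sqrt{2 + \frac{1}{\nu}} + \sqrt{\frac{r_M + 2}{n}} \bigg)^2.
        \end{align*}
    \end{itemize}
\end{theorem}

Part (a) says that, up to terms of relative order $1/n$, $\cP$-SA adds at most $2a_2/\nu$ to the variance, whatever the distribution and the dimension. This is the sampling variance that normal data would have. By part (c), the factor two also bounds the loss of $\cJ$-SA and $\cO$-SA asymptotically when $r_M = o(n)$, for instance for single entries of $\Sigma$ in any dimension. A condition of this kind is needed. For these two variants $\E S_{n, \cA} = (1 - 1/n) \Sigma$, and, unless it is corrected, this bias drives their efficiency for $M = \Sigma = I_p$ to zero when $p/n \to \infty$.

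\subsection{Normal approximation}

Let $B = (b_{k\ell}) := \hat\Lambda^{1/2} V' M V \hat\Lambda^{1/2}$, so that $\tr(M N_n) = \sum_{k \neq \ell} b_{k\ell} \, y_k' y_\ell$. Define
\begin{align*}
    s_n^2 := \frac{2}{\nu} \sum_{k \neq \ell} b_{k\ell}^2, \qquad \kappa_k := n \sum_{i = 1}^n u_{ik}^4, \qquad \kappa := \frac{\sum_{k \neq \ell} b_{k\ell}^2 \kappa_k}{\sum_{k \neq \ell} b_{k\ell}^2},
\end{align*}
with $\kappa := 1$ if $s_n = 0$. Here $\kappa_k \geq 1$ is the sample kurtosis of the $k$th principal component and $\kappa$ is a weighted average of these kurtoses. For $\xi \sim \mathcal{N}(0, 1)$ independent of the data, put
\begin{align*}
    \delta_{\cA} := \sup_{t \in \mathbb{R}} \big| \Prob\{ \tr(M N_n) \leq t \mid X_n \} - \Prob( s_n \xi \leq t \mid X_n ) \big|.
\end{align*}

\begin{theorem}\label{theo:be}
    There is an absolute constant $C$ such that the following hold for all $n \geq 4$, $p$ and $M$.
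    \begin{itemize}
        \item[(a)] For every data matrix, $\delta_{\cP} \leq 12 \kappa/\sqrt{\nu}$ and $\delta_{\cO} \leq C/\sqrt{n}$.
        \item[(b)] If the rows are i.i.d. normal, with any positive definite $\Sigma$, then $\E \delta_{\cA} \leq C/\sqrt{n}$ for all three variants.
    \end{itemize}
    The order $\kappa/\sqrt{n}$ is optimal. For all integers $q \geq 2$, $j \geq 1$ there are $M$ and a data matrix with $n = q^2 j$ for which $q - 2 \leq \kappa \leq q$ and $\delta_{\cP} \geq \kappa/(14 \sqrt{n})$.
\end{theorem}

Part (a) involves no sampling model, and the data holder can compute both $s_n$ and $\kappa$. Part (b) reduces the high-dimensional limit theory to finding the limit of $s_n^2/\sigma_n^2$.

\begin{corollary}\label{cor:highdim}
    Let the rows be i.i.d. normal, with $p$, $M$ and the positive definite $\Sigma$ depending arbitrarily on $n$. If $\cA \neq \cP$, assume that $r_M = o(n)$.
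    \begin{itemize}
        \item[(a)] If $s_n^2/\sigma_n^2$ converges in probability to a constant $\rho$, then $\rho \leq 1$ and $\tr\{M(S_{n, \cA} - \Sigma)\}/\sigma_n \rightsquigarrow \mathcal{N}(0, 1 + \rho)$.
        \item[(b)] Let $\Sigma = I_p + \theta a a'$ with $\|a\| = 1$ and $\theta > 0$ fixed, and let $p/n \to \gamma \in (0, 1)$. Then, for all three variants,
        \begin{align*}
            \frac{\sqrt{n} \, a'(S_{n, \cA} - \Sigma) a}{\sqrt{2} (1 + \theta)} \rightsquigarrow \mathcal{N} \big( 0, \, 2 - (1 - \gamma/\theta^2)_+^2 \big).
        \end{align*}
    \end{itemize}
\end{corollary}

With $S_n$ in place of $S_{n, \cA}$, the limiting variance in (b) is one. In fixed dimension, the variance along the leading principal direction is estimated from SA-data with no loss. In high dimension, the efficiency decreases with $\gamma/\theta^2$ and equals 50\% as soon as $\theta \leq \sqrt{\gamma}$. This is the threshold at which the leading sample eigenvector becomes asymptotically orthogonal to $a$ \cite{paul}.

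\section{Conclusion}\label{sec:conclusion}

In fixed dimension, the limiting distribution of the first two sample moments of SA-data is now known under the weakest possible moment condition. The result affects the choice of variant. For elliptical data with kurtosis above the normal value, $\cP$-SA and $\cO$-SA estimate covariances more accurately than $\cJ$-SA, and below that value the order is reversed. An analyst who holds $\cP$-anonymized normal data may multiply the usual variance of a linear functional of the sample covariance matrix by $2 + 1/(n - 1)$. The result is an upper bound for the true variance, whatever the dimension and the spectrum.

Some questions remain. Theorem~\ref{theo:mse} locates the worst-case factor only to within $1/(n - 1)$ of two, and our finite-sample bounds for $\cJ$-SA are restricted to normal data. We have also considered utility only, and none of our results is a privacy guarantee.

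\appendix

\section{Proofs of technical results}\label{sec:proofs}

We repeatedly use the following standard facts. If $u$ is uniform on the unit sphere of a $d$-dimensional subspace with orthogonal projection $Q$, and $F$ is symmetric, then
\begin{align}\label{eq:sphere}
    \E (u'Fu) = \frac{\tr(FQ)}{d}, \qquad \E (u'Fu)^2 = \frac{2 \tr\{(FQ)^2\} + \{\tr(FQ)\}^2}{d(d + 2)}.
\end{align}
In particular, $\Var(u'Fu) \leq 2\|F\|^2/d^2$. Moreover, the even moments of $a'u$ are at most those of $\mathcal{N}(0, \|Qa\|^2/d)$.

For the first lemma, fix $j$, write $q := p_j$ and identify $E_j$ with $\mathbb{R}^q$. Let $\mathcal{S}$ be the support of $\tilde z := \Pi_j z$ and put $\cL := \mathrm{span}\{aa' : a \in \mathcal{S}\}$. The traceless part of a $q \times q$ matrix $F$ is $F^\circ := F - \tr(F) I_q/q$.

\begin{lemma}\label{lem:simple}
    Under Assumption~\ref{assu:moments}, the following hold.
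    \begin{itemize}
        \item[(i)] $G_{(j)}^\circ$ has a non-degenerate normal distribution on $\cL^\circ := \{F \in \cL : \tr(F) = 0\}$, and $\dim \cL^\circ = \dim \cL - 1$.
        \item[(ii)] $G_{(j)}$ almost surely has distinct eigenvalues.
        \item[(iii)] If $\dim \cL \leq q$, then $\mathcal{S}$ lies in a union of $q$ orthogonal lines through the origin.
    \end{itemize}
\end{lemma}

\begin{proofof}{Lemma \ref{lem:simple}}
    Since $\E (\tilde z \tilde z') = \tau_j I_q$, we have $I_q \in \cL$. Hence $F \mapsto F^\circ$ maps $\cL$ onto $\cL^\circ$ with a one-dimensional kernel. The matrix $G_{(j)}^\circ$ has the same covariances as the centered matrix $(\tilde z \tilde z')^\circ$, whose support spans $\cL^\circ$. This proves (i).

    The set $\mathcal{S}$ spans $\mathbb{R}^q$, so it contains a basis $e_1, \ldots, e_q$. Put $F_0 := 0$ and $F_i := F_{i - 1} + \varepsilon_i e_i e_i'$ with $\varepsilon_i > 0$, so that $F_i$ has rank $i$. If the positive eigenvalues of $F_{i - 1}$ are distinct and $\varepsilon_i$ is small, the same is true of $F_i$, because $i - 1$ of them are close to those of $F_{i - 1}$ and the new one is close to zero. Thus we can choose $F_q^\circ \in \cL^\circ$ with distinct eigenvalues. The discriminant of the characteristic polynomial is then a non-zero polynomial on $\cL^\circ$. Its zero set is Lebesgue-null, and (ii) follows from (i).

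    The matrices $e_i e_i'$ are linearly independent, so they form a basis of $\cL$ if $\dim \cL \leq q$. In that case $I_q = A T A'$ with $A := (e_1 \mid \cdots \mid e_q)$ and $T$ diagonal. Hence $A'A = T^{-1}$ and the $e_i$ are orthogonal. For every $a \in \mathcal{S}$, the matrix $aa'$ is diagonal in this orthogonal basis, so $a$ is a multiple of some $e_i$.
\end{proofof}

\begin{proofof}{Theorem \ref{theo:limit}}
    In this proof we write $V_n$ for $V$. We may take $X_n$ to be the first $n$ terms of a single i.i.d. sequence. Almost surely $S_n \to \Sigma$, so that $r = p$ for large $n$. We disregard the event $r < p$.

    \emph{Step 1: the eigenvectors.} Put $\zeta_{nk} := \sqrt{n}(\hat\lambda_k - \lambda_k)$. By \eqref{eq:baseline} and Weyl's inequality, the sequence $(g_n, G_n, V_n, \zeta_n)$ is tight. Let $(g, G, O, \zeta)$ be a weak limit along a subsequence. If $\lambda_k = \tau_j$, the equation $S_n v_k = \hat\lambda_k v_k$ and its projection on $E_j$ read
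    \begin{align*}
        (\Sigma - \lambda_k I_p) v_k = n^{-1/2} (\zeta_{nk} I_p - G_n) v_k, \qquad \Pi_j G_n v_k = \zeta_{nk} \Pi_j v_k.
    \end{align*}
    In the limit, $o_k \in E_j$ and $G_{(j)} o_k = \zeta_k o_k$, and the $\zeta_k$ belonging to the same $j$ are in decreasing order. By Lemma~\ref{lem:simple}(ii), $o_k = \pm w_k$ almost surely. The function
    \begin{align*}
        \phi(O) := 4 \sum_{k < \ell} \omega_{k\ell}(O) (o_k' M o_\ell)^2
    \end{align*}
    is continuous and does not depend on the signs of the columns. Therefore
    \begin{align}\label{eq:step1}
        (g_n, G_n, \phi(V_n)) \rightsquigarrow (g, G, \phi(W)).
    \end{align}

    \emph{Step 2: the noise given the data.} Fix $a \in \mathbb{R}^p$ and $M$, and put
    \begin{align*}
        \Xi_n := \sqrt{n} \, a'(\bar{x}_{n, \cA} - \bar{x}_n) + \sqrt{n} \, \tr\{M(S_{n, \cA} - S_n)\}.
    \end{align*}
    We claim that, almost surely,
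    \begin{align}\label{eq:step2}
        \E ( e^{\mathrm{i} \Xi_n} \mid X_n ) - \exp[ - \{ c_{\cA} a' \Sigma a + \phi(V_n) \}/2 ] \to 0.
    \end{align}
    Fix a data sequence along which the sample moments of order at most four converge to their population values and $\max_{i \leq n} \|x_i\| = o(n^{1/4})$. Almost every sequence has these properties. By compactness, it suffices to prove \eqref{eq:step2} along subsequences on which $V_n$ converges to some $O$, and then $O' \Sigma O = \mathrm{diag}(\lambda_1, \ldots, \lambda_p)$. Since $u_{ik} = v_k'(x_i - \bar{x}_n)/(\nu \hat\lambda_k)^{1/2}$, we have
    \begin{align}\label{eq:scores}
    \begin{gathered}
        \max_{i, k} |u_{ik}| = o(n^{-1/4}), \qquad \max_k \kappa_k = O(1), \\
        n \sum_i u_{ik}^2 u_{i\ell}^2 \to \frac{\E\{(o_k'z)^2 (o_\ell'z)^2\}}{\lambda_k \lambda_\ell}.
    \end{gathered}
    \end{align}
    Also, by \eqref{eq:decomp},
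    \begin{align}\label{eq:xi}
        \Xi_n = \sqrt{\nu} \, a' V_n \hat\Lambda^{1/2} m + 2 \sum_{k < \ell} b_{k\ell} \sqrt{n} \, y_k' y_\ell - \sqrt{n} \, m' B m,
    \end{align}
    where $b_{k\ell} \to (\lambda_k \lambda_\ell)^{1/2} o_k' M o_\ell$.

    For $\cP$-SA, we have $m = 0$ and $n s_n^2 \to \phi(O)$, and $\kappa$ is bounded. Thus \eqref{eq:step2} follows from Theorem~\ref{theo:be}(a), whose proof does not use the present theorem.

    For the other two variants, consider the vector $\Theta_n$ with components $\sqrt{n} \, m_k$, $k \leq p$, and $\sqrt{n} \, y_k' y_\ell$, $k < \ell$. For $\cO$-SA, we can write $y_k = \chi_k/\|\chi_k\|$ with independent $\chi_k \sim \mathcal{N}_n(0, I_n)$. The central limit theorem and $\|\chi_k\|^2/n \to_p 1$ show that $\Theta_n$ has a standard normal limit. For $\cJ$-SA, $\Theta_n$ is a sum over $i$ of independent centered vectors with components $\varepsilon_{ik} u_{ik}$ and $\sqrt{n} \, \varepsilon_{ik} \varepsilon_{i\ell} u_{ik} u_{i\ell}$, where the $\varepsilon_{ik}$ are independent signs. These components are uncorrelated. By \eqref{eq:scores}, they tend to zero uniformly and the variances of their sums converge, so Lindeberg's theorem applies.

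    In both cases, the components of $\Theta_n$ converge jointly to independent centered normal variables with variances $1$ and $\omega_{k\ell}(O)/(\lambda_k \lambda_\ell)$, respectively. The last term of \eqref{eq:xi} therefore tends to zero in probability, and $\Xi_n$ has the conditional limit $\mathcal{N}(0, a' \Sigma a + \phi(O))$. This proves \eqref{eq:step2}.

    \emph{Step 3: the joint limit.} By \eqref{eq:step2}, bounded convergence and \eqref{eq:step1},
    \begin{align*}
        \E \, e^{\mathrm{i} a' g_n + \mathrm{i} \tr(M G_n) + \mathrm{i} \Xi_n} \to \E \, e^{\mathrm{i} a' g + \mathrm{i} \tr(M G) - \{ c_{\cA} a' \Sigma a + \phi(W) \}/2}.
    \end{align*}
    The right-hand side is the characteristic function of $(g + c_{\cA} g^*, L_{\cA})$ at $(a, M)$.

    \emph{Step 4: the converse.} Assume finite second moments and that $\sqrt{n}(S_{n, \cA} - \Sigma)$ is tight. The diagonal of $Y'Y - I_r$ is zero, so $\tr(N_n) = 0$. Since $\E(m_k^2 \mid X_n) \leq 1/n$, the non-negative variable $\tr(R_n)$ has mean at most $\tr(\Sigma)/n$. It follows that $\tr(S_{n, \cA}) = n^{-1} \sum_i \|x_i - \mu\|^2 + O_p(1/n)$, so $n^{-1/2} \sum_i \{\|x_i - \mu\|^2 - \tr(\Sigma)\}$ is tight.

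    Let $\varphi$ be the characteristic function of $\|z\|^2$. Characteristic functions of a tight sequence are equicontinuous, so there is $t > 0$ with $|\varphi(t/\sqrt{n})|^{2n} \geq 1/2$ for all $n$. For $\Gamma := \|x_1 - \mu\|^2 - \|x_2 - \mu\|^2$, whose characteristic function is $|\varphi|^2$, this gives $n \E\{1 - \cos(t \Gamma/\sqrt{n})\} \leq \log 2$. Fatou's lemma yields $\E \Gamma^2 < \infty$, and hence $\E\|z\|^4 < \infty$ by Fubini's theorem.
\end{proofof}

\begin{proofof}{Theorem \ref{theo:ties}}
    Suppose that each $\Pi_j z$ is concentrated on $p_j$ orthogonal lines, which is automatic when $p_j = 1$. Then each $G_{(j)}$ is diagonal in a fixed basis. By Lemma~\ref{lem:simple}(ii), $W$ is non-random up to signs and the order of columns within each eigenspace. The conditional law of $L_{\cA} - G$ given $G$ is then a fixed normal law, so $L_{\cA}$ is normal for all three variants.

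    For the converse statements, note that there is $c > 0$ with $\omega_{k\ell}(O) \geq c$ for all orthogonal $O$. This is clear for $\cP$-SA and $\cO$-SA. For $\cJ$-SA it holds when $x$ has a density, because $\omega_{k\ell}$ is then a positive continuous function on a compact set. Fix $j$ with $q = p_j \geq 2$, and let $L^\circ$ be the traceless part of the restriction of $\Pi_j L_{\cA} \Pi_j$ to $E_j$. In the basis formed by the $w_k \in E_j$, the matrix $G_{(j)}^\circ$ is diagonal, while $L^\circ - G_{(j)}^\circ$ has zero diagonal. Hence
    \begin{align*}
        \|L^\circ\|^2 \geq \|G_{(j)}^\circ\|^2 + 2c \sum_{k < \ell : \, \lambda_k = \lambda_\ell = \tau_j} \xi_{k\ell}^2.
    \end{align*}
    The two terms on the right are independent. By Lemma~\ref{lem:simple}(i), as $\varepsilon \to 0$,
    \begin{align*}
        \Prob(\|L^\circ\| \leq \varepsilon) = O\big( \varepsilon^{\dim \cL - 1 + q(q - 1)/2} \big).
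    \end{align*}
    If $L_{\cA}$ is normal, then $L^\circ$ is a centered normal vector in a space of dimension $q(q + 1)/2 - 1$. The same probability is then at least a positive constant times $\varepsilon^{q(q + 1)/2 - 1}$. Comparing the exponents gives $\dim \cL \leq q$, and Lemma~\ref{lem:simple}(iii) proves (a). A vector with a density on $\mathbb{R}^q$, $q \geq 2$, is not concentrated on finitely many lines, which proves (b).

    In (c), the fourth moments of $z$ are $\eta$ times those of $\mathcal{N}_p(0, \Sigma)$. Thus $\Var\{\tr(MG)\} = 2 \eta a_2 + (\eta - 1) a_1^2$ and $\omega_{k\ell}(W) = \eta_{\cA} \lambda_k \lambda_\ell$. Given $G$, the variable $\tr\{M(L_{\cA} - G)\}$ has mean zero and variance
    \begin{align*}
        \phi(W) = 2 \eta_{\cA} \Big\{ a_2 - \sum_k \lambda_k^2 (w_k' M w_k)^2 \Big\}.
    \end{align*}
    The law of $G$ is invariant under conjugation by orthogonal matrices that commute with $\Sigma$. So, up to sign, $w_k$ is uniform on the unit sphere of its eigenspace, and \eqref{eq:sphere} gives the formula.
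\end{proofof}

The finite-sample results rest on two further lemmas. We write $\langle \cdot, \cdot \rangle$ for the Frobenius inner product and $C$ for absolute constants that may change from line to line.

\begin{lemma}\label{lem:perm}
    Let $P$ be a uniformly random $n \times n$ permutation matrix, $n \geq 4$.
    \begin{itemize}
        \item[(i)] For $a, b \in \mathbb{R}^n$, the variable $a'Pb$ has mean $(1_n'a)(1_n'b)/n$ and variance $\|H_n a\|^2 \|H_n b\|^2/\nu$.
        \item[(ii)] For antisymmetric $F, \tilde F \in \mathbb{R}^{n \times n}$, we have $\E \langle P F P', \tilde F \rangle^2 \leq \|F\|^2 \|\tilde F\|^2/\nu$.
    \end{itemize}
\end{lemma}

\begin{proofof}{Lemma \ref{lem:perm}}
    Part (i) is classical \cite{hoeffding}. Under $F \mapsto PFP'$, the antisymmetric matrices split orthogonally into the standard representation of the symmetric group and its exterior square. These are absolutely irreducible and inequivalent, being associated with the partitions $(n - 1, 1)$ and $(n - 2, 1, 1)$, see \cite[Lectures 3--4]{fulton}. Their dimensions are $d_1 = \nu$ and $d_2 = \nu(\nu - 1)/2 \geq \nu$. With subscripts denoting the two components, Schur's orthogonality relations show that the expectation in (ii) equals $\sum_{i = 1}^2 \|F_i\|^2 \|\tilde F_i\|^2/d_i$.
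\end{proofof}

\begin{lemma}\label{lem:pair}
    Let $(u, v)$ be either two independent uniform unit vectors in $\mathbb{R}^n$, or a uniformly random orthonormal pair in the range of $H_n$. Put $\Psi := \sum_i u_i^2 v_i^2$. Then
    \begin{align*}
        \E u_i^4 \leq \frac{3}{n^2}, \qquad \E |u_i v_i|^3 \leq \frac{15}{n^3}, \qquad \E \Psi \leq \frac{1}{n}, \qquad \E |\nu \Psi - 1| \leq \frac{C}{\sqrt{n}}.
    \end{align*}
    For normal data, these bounds hold for each pair $(u_k, u_\ell)$, $k \neq \ell$, of left singular vectors, conditionally on $S_n$. Moreover, each $b_{k\ell}^2$ is almost surely a function of $S_n$.
\end{lemma}

\begin{proofof}{Lemma \ref{lem:pair}}
    The even moments of $u_i$ and $v_i$ are at most those of $\mathcal{N}(0, 1/n)$. With the Cauchy--Schwarz inequality this gives the first two bounds. Given $v$, the vector $u$ is uniform on the unit sphere in the range of $I_n$ in the first case, and of $H_n - vv'$ in the second. Apply \eqref{eq:sphere} with $F = \mathrm{diag}(v_1^2, \ldots, v_n^2)$. In the two cases,
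    \begin{align*}
        \E(\Psi \mid v) = \frac{1}{n} \qquad \text{and} \qquad \E(\Psi \mid v) = \frac{1 - 1/n - \sum_i v_i^4}{n - 2},
    \end{align*}
    respectively. As $\sum_i v_i^4 \geq 1/n$, both are at most $1/n$. As $\E \sum_i v_i^4 \leq 3/n$, we have $\E|\nu \E(\Psi \mid v) - 1| \leq C/n$ and $\E \Var(\Psi \mid v) \leq 6/\{n(n - 2)^2\}$, which gives the last bound.

    For normal data, the positive eigenvalues of $S_n$ are almost surely distinct, so the singular vectors are unique up to sign. If $Q$ is orthogonal and $Q 1_n = 1_n$, then $Q H_n X_n$ has the same law as $H_n X_n$, the same $S_n$, and the left singular vectors $\pm Q u_k$. This proves the final claims.
\end{proofof}

\begin{proofof}{Theorem \ref{theo:mse}}
    Given $X_n$, the vectors $y_k$ are independent with mean zero. The products $y_k' y_\ell$, $k < \ell$, are therefore centered and uncorrelated. Their variances are $1/\nu$ for $\cP$-SA (Lemma~\ref{lem:perm}), $1/n$ for $\cO$-SA and $\sum_i u_{ik}^2 u_{i\ell}^2$ for $\cJ$-SA. Using Lemma~\ref{lem:pair} in the last case, we obtain
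    \begin{align}\label{eq:mse1}
        \E [ \tr\{M(S_n + N_n - \Sigma)\} ]^2 \leq \sigma_n^2 + \E s_n^2
    \end{align}
    for $\cP$-SA (with equality), for $\cO$-SA, and for $\cJ$-SA under normality.

    The matrix $B$ has $r \leq \nu$ rows, however large $p$ is. Hence $\sum_k b_{kk}^2 \geq \{\tr(B)\}^2/\nu$, and
    \begin{align}\label{eq:rank}
        \sum_{k \neq \ell} b_{k\ell}^2 \leq \|B\|^2 - \frac{\{\tr(B)\}^2}{\nu}.
    \end{align}
    Here $\tr(B) = \tr(M S_n)$ and $\|B\|^2 = \tr\{(M S_n)^2\}$. Let $c_{ijk\ell}$ be the fourth cumulants of $x$, which are symmetric in their indices. The entries of $S_n$ satisfy \cite[Chapter 4]{mccullagh}
    \begin{align*}
        \mathrm{Cov}(S_{n, ij}, S_{n, k\ell}) = c_{ijk\ell}/n + (\Sigma_{ik} \Sigma_{j\ell} + \Sigma_{i\ell} \Sigma_{jk})/\nu.
    \end{align*}
    With $c := \sum M_{ij} M_{k\ell} c_{ijk\ell}$, this gives $\sigma_n^2 = c/n + 2a_2/\nu$ and $\E\|B\|^2 = a_2 + c/n + (a_2 + a_1^2)/\nu$. Eliminating $c$,
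    \begin{align}\label{eq:Bmoments}
        \E \{\tr(B)\}^2 = a_1^2 + \sigma_n^2, \qquad \E \|B\|^2 = (1 - 1/\nu) a_2 + \sigma_n^2 + a_1^2/\nu.
    \end{align}
    When these are inserted in \eqref{eq:rank}, the terms $a_1^2/\nu$ cancel, and we get
    \begin{align}\label{eq:Es}
        \E s_n^2 \leq (2/\nu)(1 - 1/\nu)(a_2 + \sigma_n^2).
    \end{align}
    Thus the right-hand side of \eqref{eq:mse1} is at most $K$.

    For $\cJ$-SA and $\cO$-SA, the $m_k$ are conditionally independent, with mean zero, variance $1/n$ and fourth moment at most $3/n^2$. So $\tr(M R_n) = m'Bm$ has conditional mean $\tr(B)/n$ and conditional variance at most $2\|B\|^2/n^2$. By \eqref{eq:Bmoments},
    \begin{align}\label{eq:R}
        \E \, \tr(M R_n) = a_1/n, \qquad \E \{\tr(M R_n)\}^2 \leq (2 a_1^2 + 2 a_2 + 3 \sigma_n^2)/n^2.
    \end{align}
    Part (a) now follows from \eqref{eq:decomp} and Minkowski's inequality.

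    For normal data $\sigma_n^2 = 2a_2/\nu$. Hence $K/\sigma_n^2 = 1 + (1 - 1/\nu)(1 + 2/\nu) \leq 2 + 1/\nu$, and the second moment in \eqref{eq:R} is at most $\sigma_n^2 (r_M + 2)/n$. This proves the upper bounds in (b) and (c). The lower bound in (c) is the squared bias $a_1^2/n^2$ divided by $\sigma_n^2$.

    Finally, let $\Sigma = I_p$ and $\tr(M) = 0$. Given the eigenvalues, each pair $(v_k, v_\ell)$ is distributed, up to sign, as two columns of a uniformly random orthogonal matrix $O$. By \eqref{eq:sphere},
    \begin{align*}
        p(p - 1) \E (o_1' M o_2)^2 = \|M\|^2 - p \, \E (o_1' M o_1)^2 = a_2 \, p/(p + 2).
    \end{align*}
    Formula \eqref{eq:Bmoments} with $I_p$ in place of $M$ gives $\E \sum_{k \neq \ell} \hat\lambda_k \hat\lambda_\ell = p(p - 1)(1 - 1/\nu)$. Thus $\E s_n^2/\sigma_n^2 = (1 - 1/\nu) p/(p + 2)$, which proves the exact formula in (b). Letting $p \to \infty$ gives the lower bound on the supremum.
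\end{proofof}

\begin{proofof}{Theorem \ref{theo:be}}
    We condition on $X_n$ unless stated otherwise. If $s_n = 0$, then $\delta_{\cA} = 0$. Otherwise, we may set the diagonal of $B$ to zero and rescale so that $\|B\| = 1$. Then $r \geq 2$, and $\delta_{\cA}$ is the Kolmogorov distance between $\mathcal{N}(0, 1)$ and the law of
    \begin{align*}
        Z := \sqrt{\nu/2} \, \sum_{k, \ell} b_{k\ell} \, y_k' y_\ell.
    \end{align*}

    \emph{Permutations.} We use the following case of \cite[Theorem 2.1]{shao}. If $(Z, Z^*)$ is exchangeable, $\Delta := Z - Z^*$ and $\E(\Delta \mid Z) = \alpha Z$ for some $\alpha \in (0, 1)$, then
    \begin{align}\label{eq:sz}
        \sup_t |\Prob(Z \leq t) - \Phi(t)| \leq \E \Big| 1 - \frac{\E(\Delta^2 \mid Z)}{2 \alpha} \Big| + \frac{1}{\alpha} \E \big| \E(\Delta |\Delta| \mid Z) \big|,
    \end{align}
    where $\Phi$ is the standard normal distribution function. By Jensen's inequality, we may condition on $Y$ instead of $Z$ on the right.

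    Put $f_k := \sum_\ell b_{k\ell} y_\ell$ and $\beta_k := \sum_\ell b_{k\ell}^2$, so that $\sum_k \beta_k = 1$ and $\sum_k \beta_k \kappa_k = \kappa$. The vectors $y_k$ and $f_k$ are independent, and both are orthogonal to $1_n$. Let $\gamma_k := n \E \sum_i f_{ik}^4$. The coordinate $f_{ik}$ is a sum of independent centered terms, with $\E y_{i\ell}^2 = 1/n$ and $\E y_{i\ell}^4 = \kappa_\ell/n^2$. Since $\kappa_\ell \geq 1$,
    \begin{align*}
        \gamma_k \leq \sum_\ell b_{k\ell}^4 \kappa_\ell + 3 \beta_k^2 \leq 4 \beta_k \sum_\ell b_{k\ell}^2 \kappa_\ell.
    \end{align*}
    The Cauchy--Schwarz inequality and the symmetry of $B$ now give
    \begin{align}\label{eq:gamma}
        \sum_k (\kappa_k \gamma_k)^{1/2} \leq 2 \Big( \sum_k \beta_k \kappa_k \Big)^{1/2} \Big( \sum_{k, \ell} b_{k\ell}^2 \kappa_\ell \Big)^{1/2} = 2 \kappa.
    \end{align}

    Choose $k \in \{1, \ldots, r\}$ and $i, j \in \{1, \ldots, n\}$ uniformly and independently, and let $Z^*$ be the value of $Z$ after the entries $i$ and $j$ of $y_k$ are swapped. The pair $(Z, Z^*)$ is exchangeable, and
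    \begin{align*}
        \Delta = \sqrt{2 \nu} \, (y_{ik} - y_{jk})(f_{ik} - f_{jk}).
    \end{align*}
    Since $\sum_{i, j} (y_{ik} - y_{jk})(f_{ik} - f_{jk}) = 2 n \, y_k' f_k$, we have $\E(\Delta \mid Y) = \alpha Z$ with $\alpha = 4/(rn)$. Expanding the squares gives
    \begin{align*}
        \frac{\E(\Delta^2 \mid Y)}{2 \alpha} = \frac{\nu}{2n} \sum_k \Omega_k, \qquad \Omega_k := n \sum_i y_{ik}^2 f_{ik}^2 + \|f_k\|^2 + 2 (y_k' f_k)^2.
    \end{align*}
    We examine the three terms of $\Omega_k$ with Lemma~\ref{lem:perm}(i). Given $f_k$, the first has mean $\|f_k\|^2$ and variance at most $\kappa_k n \sum_i f_{ik}^4/\nu$. The second equals $\beta_k + \sum_{\ell \neq \ell'} b_{k\ell} b_{k\ell'} y_\ell' y_{\ell'}$, so it has mean $\beta_k$ and variance at most $2 \beta_k^2/\nu$. The third is non-negative with mean $2 \beta_k/\nu$. Consequently, $\E \Omega_k = 2 n \beta_k/\nu$ and
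    \begin{align*}
        \E |\Omega_k - \E \Omega_k| \leq (\kappa_k \gamma_k/\nu)^{1/2} + 2 \sqrt{2} \, \beta_k/\sqrt{\nu} + 4 \beta_k/\nu.
    \end{align*}
    Summing over $k$ and using \eqref{eq:gamma}, the first term in \eqref{eq:sz} is at most $(\kappa + \sqrt{2} + 2/\sqrt{\nu})/\sqrt{\nu} \leq 4 \kappa/\sqrt{\nu}$.

    For the second term, let $F(y)$ be the antisymmetric matrix with entries $(y_i - y_j)|y_i - y_j|$. Then $F(Py) = P F(y) P'$ for permutation matrices $P$, and
    \begin{align*}
        \frac{\E(\Delta |\Delta| \mid Y)}{\alpha} = \frac{\nu}{2n} \sum_k \langle F(y_k), F(f_k) \rangle.
    \end{align*}
    If $1_n'y = 0$, then $\|F(y)\|^2 = 2n \sum_i y_i^4 + 6 \|y\|^4 \leq 8n \sum_i y_i^4$. Lemma~\ref{lem:perm}(ii), applied conditionally on $f_k$, thus gives $\E \langle F(y_k), F(f_k) \rangle^2 \leq 64 \kappa_k \gamma_k/\nu$. By \eqref{eq:gamma}, the second term in \eqref{eq:sz} is at most $8 \kappa/\sqrt{\nu}$. Hence $\delta_{\cP} \leq 12 \kappa/\sqrt{\nu}$. For normal data, Lemma~\ref{lem:pair} gives $\E(\kappa \mid S_n) \leq 3$, which proves (b) for $\cP$-SA.

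    \emph{Sign changes and rotations.} For both variants, the signs of the non-zero entries of $Y$ are independent and uniform given $|Y| := (|y_{ik}|)$. Conditionally on $|Y|$, the variable $Z$ is therefore a sum over $i$ of independent centered quadratic forms in random signs, with variances
    \begin{align*}
        h_i := \nu \sum_{k, \ell} b_{k\ell}^2 \, y_{ik}^2 y_{i\ell}^2.
    \end{align*}
    By Bonami's lemma \cite[Section 9.1]{odonnell}, a polynomial $Q$ of degree two in independent signs satisfies $\E Q^4 \leq 81 (\E Q^2)^2$. The $i$th summand thus has third absolute moment at most $9 h_i^{3/2}$. With $h := \sum_i h_i$, we obtain
    \begin{align}\label{eq:signs}
        \sup_t \big| \Prob(Z \leq t \mid |Y|) - \Phi(t) \big| \leq C \Big( |h - 1| + \sum_i h_i^{3/2} \Big).
    \end{align}
    Indeed, this is trivial if $h < 1/2$. Otherwise it follows from the classical Berry--Esseen theorem and the bound $\sup_t |\Phi(t/\sqrt{h}) - \Phi(t)| \leq C|h - 1|$.

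    The weights $b_{k\ell}^2$ sum to one. By convexity, the right-hand side of \eqref{eq:signs} is at most
    \begin{align*}
        C \sum_{k \neq \ell} b_{k\ell}^2 \Big( \Big| \nu \sum_i y_{ik}^2 y_{i\ell}^2 - 1 \Big| + \nu^{3/2} \sum_i |y_{ik} y_{i\ell}|^3 \Big).
    \end{align*}
    For $\cO$-SA, the $y_k$ are independent uniform unit vectors given $X_n$, and Lemma~\ref{lem:pair} bounds the expectation of this expression by $C/\sqrt{n}$. For $\cJ$-SA, we have $|y_{ik}| = |u_{ik}|$. If the data are normal, the same lemma bounds the expectation given $S_n$ by $C/\sqrt{n}$. This completes (a) and (b).

    \emph{Optimality.} Let $n = q^2 j$ and $p = 2$. Take two subsets of $\{1, \ldots, n\}$, each of size $qj$, with exactly $j$ common elements. Let the columns of $X_n$ be their indicator vectors, the first multiplied by two, and let $M$ have zeros on the diagonal and ones off it. Then $S_n$ is diagonal with distinct entries, and $u_1, u_2$ are the centered and normalized indicators, up to sign. So $\kappa = q - 2 + 1/(q - 1)$, the kurtosis of a Bernoulli variable with mean $1/q$.

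    Under $\cP$-SA, $\tr(M N_n)$ is a non-constant affine function of the overlap of the two permuted sets. The overlap is hypergeometric with mean $j$ and variance at most $j$. By Chebyshev's inequality, it falls with probability at least $3/4$ in a set of at most $4\sqrt{j} + 1 \leq 5 \sqrt{j}$ integers, so it has an atom of mass at least $3/(20 \sqrt{j})$. As $\Phi$ is continuous, $\delta_{\cP} \geq 3/(40 \sqrt{j}) = 3q/(40 \sqrt{n}) \geq \kappa/(14 \sqrt{n})$.
\end{proofof}

\begin{proofof}{Corollary \ref{cor:highdim}}
    The matrix $\nu S_n$ is Wishart with $\nu$ degrees of freedom. Hence $Z_n := \tr\{M(S_n - \Sigma)\}/\sigma_n$ is a normalized sum of $\nu$ i.i.d. standardized Gaussian quadratic forms. Each has fourth moment at most $15$, so $Z_n \rightsquigarrow \mathcal{N}(0, 1)$ by Lyapunov's theorem. By Theorem~\ref{theo:be}(b), the law of $Z_n + \tr(M N_n)/\sigma_n$ is within Kolmogorov distance $C/\sqrt{n}$ of the law of $Z_n + (s_n/\sigma_n) \xi$, which tends to $\mathcal{N}(0, 1 + \rho)$. The term $\tr(M R_n)/\sigma_n$ is zero for $\cP$-SA, and otherwise has second moment at most $(r_M + 2)/n \to 0$. Finally, \eqref{eq:Es} gives $\E s_n^2/\sigma_n^2 \leq 1 + 1/\nu$, so $\rho \leq 1$ by Fatou's lemma. This proves (a).

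    For (b), take $M = aa'$. Then $r_M = 1$, $\sigma_n^2 = 2(1 + \theta)^2/\nu$ and
    \begin{align*}
        \frac{s_n^2}{\sigma_n^2} = \frac{(a' S_n a)^2 - \sum_k \hat\lambda_k^2 (v_k'a)^4}{(1 + \theta)^2},
    \end{align*}
    where $a' S_n a \to_p 1 + \theta$. Put $x_\theta := (1 + \theta)(1 + \gamma/\theta)$ and $c_\theta := (1 - \gamma/\theta^2)_+/(1 + \gamma/\theta)$. We use two known results on this model. By \cite{paul}, $(v_1'a)^2 \to_p c_\theta$, and $\hat\lambda_1$ converges in probability to $x_\theta$ if $\theta > \sqrt{\gamma}$ and to $(1 + \sqrt{\gamma})^2$ otherwise. By \cite[Corollary 4 and Proposition 4]{noiry}, after rescaling, the measure with masses $(v_k'a)^2$ at the points $\hat\lambda_k$ converges weakly in probability to the sum of an absolutely continuous measure and an atom of mass $c_\theta$ at $x_\theta$.

    The measure with the term $k = 1$ removed therefore has an atomless limit. Its distribution function converges uniformly in probability, so $\max_{k \geq 2} (v_k'a)^2 \to_p 0$. Since $\sum_{k \geq 2} \hat\lambda_k^2 (v_k'a)^4 \leq \hat\lambda_1^2 \max_{k \geq 2} (v_k'a)^2$, we conclude that
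    \begin{align*}
        \sum_k \hat\lambda_k^2 (v_k'a)^4 \to_p x_\theta^2 c_\theta^2 = (1 + \theta)^2 (1 - \gamma/\theta^2)_+^2.
    \end{align*}
    Part (a) now applies with $\rho = 1 - (1 - \gamma/\theta^2)_+^2$.
\end{proofof}

\end{document}
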